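# The exact posterior convergence rate for vanishing densities in weighted orthogonal polynomials, and a Ferrari–Spohn limit on the zero set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian density estimation with a Gaussian orthogonal polynomial series that is conditioned to be a density. We ask what the posterior looks like where the true density vanishes. For Jacobi weights, coefficient variances $j^{-2p}$ and a true density of Sobolev regularity $p$, we find the limit of $n^{(2p-1)/(2p+1)}$ times the squared Hellinger distance. The limit is positive exactly when the zero set has positive measure. On that set a magnified posterior draw follows a universal non-Gaussian stationary process. For $p=1$ this is the Ferrari–Spohn diffusion, and the constant is given by the first zero of the Airy function. With a uniform hyperprior on the scale, the squared rate improves to $n^{-p/(p+1)}$, again with an exact constant.

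## 1 Introduction

The frequentist theory of Bayesian density estimation mostly gives the order of the distance between a posterior draw $g$ and the true density $g_0$. Upper bounds follow from the theorems of Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001). For Gaussian priors, van der Vaart and van Zanten (2008) obtained upper bounds and Castillo (2008) lower bounds.

There are two common ways to make a Gaussian series nonnegative. The first applies a link function, such as the exponential or the square; see Norets and Petterson (2026) for squared polynomial series. The second keeps the expansion linear and discards the coefficient sequences that violate the constraint. This is used in constrained regression (Jensen, 2026), and it is the parametrization of Luo and Luo (2026). They give the $j$-th orthonormal coefficient of the density a Gaussian law of variance $j^{-2p}$, and single out true densities with no positive lower bound as the main difficulty.

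Their construction suggests a question: **what does this posterior do on the set where $g_0=0$?** No observation falls there. The likelihood pushes $g$ down, while the constraint forces the rough paths of the prior up.

Three earlier results are close to this question.

- In a fixed dimension, Bochkina and Green (2014) found Gamma limits for parameters on the boundary.
- Zhou, Ray, Pati and Bhattacharya (2020) showed that truncated Gaussian priors of high dimension move mass away from zero.
- Reiß and Schmidt-Hieber (2020) met a similar one-sided likelihood in support boundary recovery. They proved upper bounds, such as $n^{-1/3}$ for a Brownian prior.

We know of no limit law or exact constant for an infinite-dimensional posterior on the zero set of a density.

In this paper we answer the question for Jacobi weights, when the series is infinite or has sufficiently high degree. Let $Z=\{g_0=0\}$.

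1. **Exact rate.** Under the posterior,
$$n^{\frac{2p-1}{2p+1}}d_H^2(g,g_0)\longrightarrow C_Z=\frac{2E_p}{2p+1}\int_Z w(x)^{\frac1{2p+1}}(1-x^2)^{-\frac p{2p+1}}\,dx .$$
Here $E_p>0$ depends only on $p$, and $E_1=2^{-1/3}\omega_1$, where $-\omega_1$ is the first Airy zero. No regularity of $Z$ is assumed.
2. **Local law.** On every interval in $Z$, the empirical distribution of the magnified pieces of one posterior draw converges to the law of a stationary process $\mathcal A_p$. This process depends neither on $w$ nor on $g_0$.
3. **Random scale.** With a uniform hyperprior on the scale of the series,
$$n^{\frac p{p+1}}d_H^2(g,g_0)\longrightarrow C_Z^{\frac{2p+1}{2p+2}}\Big(\sum_{j\ge1}j^{2p}\theta_j^2\Big)^{\frac1{2p+2}},$$
provided that $Z$ has positive measure. The $\theta_j$ are the coefficients of $g_0$.

Thus these priors miss the Hellinger rate $n^{-p/(2p+1)}$ at every such truth, however smooth. The exponent in the third result is the one that Birgé (1986) found for smoothness classes with no lower bound.

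The process $\mathcal A_1$ was introduced by Ferrari and Spohn (2005). Ioffe, Shlosman and Velenik (2015) obtained it as the limit of area-tilted random walks, and we construct $\mathcal A_p$ by their transfer operator method. Integrated Brownian motion above a wall also appears in polymer physics (Burkhardt, 1993). Our main task is to show that the posterior, which is neither Markov nor stationary, has the same free energy as these models.

Section 2 introduces the model and the limit process. Section 3 proves the main theorem, and Section 4 treats finite degree and random scale. Section 5 gives an example, and Section 6 discusses what remains open. Four auxiliary lemmas are proved in the Supplement.

## 2 Notations and Preliminaries

Let $w(x)\propto(1-x)^\alpha(1+x)^\beta$, with $\alpha,\beta>-1$, be a probability density on $[-1,1]$, with orthonormal polynomials $q_0=1,q_1,\dots$. We regard all functions as functions of $t=\arccos x\in[0,\pi]$. The reference measure is then
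$$d\mu=\rho(t)\,dt,\qquad \rho(t)=w(\cos t)\sin t .$$
We write $\|\cdot\|_1$ for the norm of $L_1(\mu)$ and $|\cdot|$ for Lebesgue measure. The Hellinger distance is given by $d_H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2d\mu$.

Fix an integer $p\ge1$ with $p>1+\max(\alpha,\beta)$. Equivalently,
$$\gamma:=p-\tfrac12\;>\;\kappa:=\max(\alpha,\beta,-\tfrac12)+\tfrac12 .\tag{2.1}$$
This allows every $p$ for the Chebyshev weight and every $p\ge2$ for the Legendre weight.

Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, and put
$$U=\sum_{j\ge1}j^{-p}\xi_jq_j,\qquad G=1+\tau U .$$
Let $\Gamma$ be the law of $G$, and $\mathcal G$ the set of continuous densities with respect to $\mu$. The prior is $\Pi=\Gamma(\cdot\mid\mathcal G)$. The scale $\tau=1$ gives the variances of Luo and Luo.

The Cameron–Martin space $\mathbb H$ of $U$ has the norm $\|\sum_{j\ge1}u_jq_j\|_{\mathbb H}^2=\sum j^{2p}u_j^2$. The observations $Y_1,\dots,Y_n$ are i.i.d. with density
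$$g_0=1+h,\qquad h=\sum_{j\ge1}\theta_jq_j\in\mathbb H .$$
This includes every density in the weighted Sobolev space $W^p_{2,w}[-1,1]$. Indeed, the $p$-th derivatives of the $q_j$ in $x$ are orthogonal for $(1-x^2)^pw$, with squared norms of order $j^{2p}$. Put
$$Z=\{g_0=0\},\qquad S=\{g_0>0\},\qquad I=\int_Z\rho^{1/(2p+1)}dt .$$

**Remark.** Without (2.1), $U$ has infinite variance at an endpoint. On an unbounded domain, the infinite series is almost surely not a density, so the conditioning is undefined. To see this, suppose that $\{G\ge0\}$ has positive probability. For large $j$, changing the signs of coefficients with index above $j$ alters this event by an arbitrarily small probability. Hence, with positive probability, it holds for all four sign choices $(\pm\xi_{j+1},\pm(\xi_i)_{i>j+1})$. Averaging then bounds $|q_{j+1}|$ by a polynomial of degree $j$, which is impossible.

We next define the limit process. *Integrated Brownian motion* will mean a process $x$ whose derivative $x^{(p-1)}$ is a standard Brownian motion. It is self-similar with index $\gamma$. Its jet $\mathbf x=(x,x',\dots,x^{(p-1)})$ is Markov, with a transition density $\varphi_T(a,b)$ that is bounded by a constant $C_0$ for $T\ge1$. The *bridge* is this process conditioned to have zero jets at both ends.

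Let $\mathbb W_T$ be the law of $x$ on $[0,T]$ when $\mathbf x(0)$ is distributed according to Lebesgue measure. Put
$$\Phi_0(x)=e^{-\int_0^Tx}\,\mathbf 1\{x\ge0\},\qquad \mathbb N_T=\Phi_0\,\mathbb W_T .$$
Let $\mathcal T_T$ be the operator on $L_2((0,\infty)\times\mathbb R^{p-1})$ with kernel
$$\mathsf t_T(a,b)=\varphi_T(a,b)\,\mathbb E[\Phi_0(x)\mid\mathbf x(0)=a,\ \mathbf x(T)=b].$$

**Lemma 2.1.**

(i) *The spectral radius of $\mathcal T_1$ is $e^{-E_p}$, with $0<E_p<\infty$. It is a simple eigenvalue, with positive right and left eigenfunctions $f,\tilde f$. If $\langle f,\tilde f\rangle=1$, the measures*
$$e^{E_pT}\tilde f(\mathbf x(0))f(\mathbf x(T))\,\mathbb N_T(dx)$$
*are the laws on $[0,T]$ of a stationary process $\mathcal A_p$.*

(ii) *Along integers $T\to\infty$, $\mathbb N_T(1)=O(e^{-E_pT})$. Let $R\ge1$ be an integer, and $F$ a bounded Borel function on $C[0,R]$ with $\mathbb EF(\mathcal A_p)=0$. Put $\bar F_T(x)=T^{-1}\int_0^{T-R-1}F(x(y+\cdot))\,dy$. Then $\mathbb N_T(|\bar F_T|\ge\eta)=o(e^{-E_pT})$ for every $\eta>0$.*

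(iii) *For every $\varepsilon>0$ there is $K$ such that, for all large integers $T$, the bridge $b$ on $[0,T]$ satisfies*
$$\mathbb E\big[e^{-\int_0^T(b+\varepsilon)};\ 0\le b+\varepsilon\le K\big]\ge e^{-(E_p+\varepsilon)T}.$$

For $p=1$, the Feynman–Kac formula gives $-\frac12f''+af=E_1f$ with $f(0)=0$. Therefore
$$f(a)\propto\mathrm{Ai}(2^{1/3}a-\omega_1),\qquad E_1=2^{-1/3}\omega_1,\qquad \omega_1=2.3381\ldots,$$
and $\mathcal A_1$ is the Ferrari–Spohn diffusion, with drift $f'/f$.

The remaining lemmas involve a parameter $L\to\infty$. We call a quantity *negligible* if it is $O(e^{-CL})$ for every $C$.

**Lemma 2.2.** *Let $\mathsf P$ be a centered Gaussian measure on a separable Banach space. Let $0\le\Phi_L\le1$ be Borel functions vanishing outside the centered ball of radius $r_L=o(\sqrt L)$. The following hold up to negligible additive terms.*

(a) *If $\mathsf Q$ is a centered Gaussian measure equivalent to $\mathsf P$, then $\mathsf Q(\Phi_L)=e^{o(L)}\mathsf P(\Phi_L)$.*

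(b) *Let $\psi$ be a fixed Cameron–Martin vector of norm $\|\psi\|$, and let $\sigma=O(\sqrt L)$. The translate $\mathsf P_\sigma$ of $\mathsf P$ by $\sigma\psi$ satisfies $\mathsf P_\sigma(\Phi_L)=e^{-\sigma^2\|\psi\|^2/2+o(L)}\mathsf P(\Phi_L)$.*

**Lemma 2.3.**

(i) *If $|\sigma_j|\le C(1+j)^{-p}$, then $X=\sum_{j\ge0}\sigma_j\xi_jq_j$ is continuous, and $\mathbb P(\|X\|_\infty\le\varepsilon)\ge\exp(-C'\varepsilon^{-1/\gamma})$ for $\varepsilon\le1$. The tail $\sum_{j>k}$ has pointwise standard deviation $O(k^{\kappa-\gamma})$ and expected supremum norm $O(k^{\kappa-\gamma}\sqrt{\log k})$.*

(ii) *For all $C,\varepsilon>0$ there is $K$ with the following property. For large $L$, there is a symmetric convex set $\mathcal C$ with $\mathbb P(U\notin\mathcal C)\le e^{-CL}$ that is covered by at most $e^{\varepsilon L}$ balls of diameter $KL^{-\gamma}$ in the supremum norm.*

The constraint $\int U\,d\mu=0$ is not local. We remove it by introducing
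$$V=U+\xi_0g_0,\qquad \tilde V=\sum_{j\ge0}(1+\nu_j^2)^{-p/2}\xi_jq_j,\qquad \nu_j=j+\tfrac{\alpha+\beta+1}2 .$$
Note that $V=U$ on $Z$.

**Lemma 2.4.**

(i) *The laws of $V$ and $\tilde V$ are equivalent.*

(ii) *Let $J$ be a finite union of disjoint compact intervals $J_i\subset(0,\pi)$. Then $\tilde V=V^\circ+\rho^{-1/2}\sum_iX_i$, with independent centered Gaussian terms. Each $X_i$ is supported in $J_i$, where its law is equivalent to that of the bridge. The restriction of $V^\circ$ to $J$ lies in a finite-dimensional space of smooth functions.*

(iii) *On a compact interval in $(0,\pi)$, the law of $\sqrt\rho\,V$ is equivalent to that of integrated Brownian motion with a standard normal initial jet.*

## 3 Convergence Theorems

We allow any sequence of scales with $c\,n^{-1/(2p+2)}\le\tau\le1$, for some $c>0$. Define
$$L=(n\tau)^{\frac2{2p+1}},\qquad C_Z=\frac{2E_pI}{2p+1},\qquad \Lambda=E_pIL+\frac{\|h\|_{\mathbb H}^2}{2\tau^2}.$$
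Then
$$n^{1/(p+1)}\lesssim L=o(n),\qquad \tau L^{-\gamma}=L/n,\qquad \tau^{-2}=O(L).\tag{3.1}$$

The correlation length at $t$ will be $\ell(t)=L^{-1}\rho(t)^{-1/(2p+1)}$. We magnify a function $u$ at $t$ by
$$u^{[t]}(s)=\ell(t)^{-\gamma}\sqrt{\rho(t)}\;u(t+\ell(t)s).$$
In particular, $(g/\tau)^{[t]}(s)=n\rho(t)\ell(t)\,g(t+\ell(t)s)$. For a compact interval $B\subset Z\cap(0,\pi)$ of positive length and a bounded Lipschitz function $F$ on $C[0,R]$, put
$$\mathcal F(u)=\frac1{|B|}\int_BF(u^{[t]})\,dt-\mathbb EF(\mathcal A_p).$$

We write $\Psi_n(g)\xrightarrow{\Pi}a$ if, for every $\eta>0$, there is $c>0$ such that $\Pi(|\Psi_n-a|>\eta\mid Y^n)\le e^{-cL}$ with probability tending to one.

**Theorem 3.1.** *Assume (2.1), and let $g_0\in1+\mathbb H$ be a density.*

(i) *The error is carried by the zero set:*
$$\frac nL\int_Zg\,d\mu\xrightarrow{\Pi}C_Z,\qquad \frac nL\int_S(\sqrt g-\sqrt{g_0})^2d\mu\xrightarrow{\Pi}0 .$$
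*Consequently, $(n/L)\,d_H^2(g,g_0)\xrightarrow{\Pi}C_Z$.*

(ii) *For all $B$ and $F$ as above, $\mathcal F(g/\tau)\xrightarrow{\Pi}0$.*

(iii) *The marginal likelihood satisfies*
$$\log\int\prod_{i=1}^n\frac{g}{g_0}(Y_i)\,d\Pi(g)=-\Lambda+o_P(L).$$

The proof rests on matching upper and lower bounds for a Gaussian integral, which we establish first.

### 3.1 The free energy of the zero set

In this subsection $L\to\infty$ is arbitrary. Put
$$m(u)=L^{\gamma+1}\int_Zu\,d\mu .$$

**Proposition 3.2.** *Let $\mathcal E=\{V\ge0\text{ on }Z,\ \|V\|_1\le r_L\}$, where $r_L=o(\sqrt L)$. Then*
$$\mathbb E[e^{-m(V)};\mathcal E]\le e^{-E_pIL+o(L)}.\tag{3.2}$$
*For every $\eta>0$ there is $c>0$ such that*
$$\mathbb E[e^{-m(V)};\mathcal E,\ |\mathcal F(V)|\ge3\eta]\le e^{-(E_pI+c)L+o(L)}.\tag{3.3}$$

*Proof.* We may assume that $R$ is an integer, that $\mathbb EF(\mathcal A_p)=0$, and that $F$ and its Lipschitz constant are bounded by one. Fix a large integer $T$, a number $\delta\in(0,\frac12]$, and a compact interval $J$ with $B\subset J\subset(0,\pi)$. For (3.2), everything involving $B$ and $F$ is omitted.

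*Blocks.* Put $t_0=\min J$, $\ell_i=\ell(t_i)$ and $t_{i+1}=t_i+(T+1)\ell_i$, as long as these points lie in $J$. Call the block $[t_i,t_{i+1}]$ *full* if its part outside $Z$ has length at most $\delta\ell_i$.

By the Lebesgue density theorem, almost every point of $Z\cap J$ lies in a full block for all large $L$. The number of full blocks is therefore at least
$$\frac{(I_J-o(1))L}{T+1},\qquad I_J=\int_{Z\cap J}\rho^{1/(2p+1)}dt .\tag{3.4}$$

Define
$$x_i(s)=\ell_i^{-\gamma}(\sqrt\rho\,V)(t_i+\ell_i(1+s)),\qquad0\le s\le T,$$
and
$$\Phi_\delta(x)=\exp\Big(-(1-\delta)\inf_{|D|\ge T-\delta}\int_D|x|\Big)\,\mathbf 1\big\{|\{x<0\}|\le\delta\big\},$$
where $D$ runs over Borel subsets of $[0,T]$. We have $L^{\gamma+1}\sqrt{\rho(t_i)}\,\ell_i^{\gamma+1}=1$, and $\rho$ varies by a factor $1+o(1)$ within a block. Hence, on $\mathcal E$ and for large $L$,
$$e^{-m(V)}\le\prod_{i\text{ full}}\Phi_\delta(x_i).\tag{3.5}$$

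*Atypical blocks.* Put
$$\omega_\delta(x)=\delta\|x\|_\infty+\max_{|s-s'|\le\delta}|x(s)-x(s')|,\qquad A_\delta=\{|\bar F_T|+\omega_\delta\ge\eta\}.$$
Let $t=t_i+\ell_i(1+y)$ with $0\le y\le T-R-1$. For large $L$, the functions $V^{[t]}$ and $x_i(y+\cdot)$ differ by at most $\omega_\delta(x_i)$ on $[0,R]$.

Take $T$ so large that $(R+2)/(T+1)\le\eta/2$. If $|\mathcal F(V)|\ge3\eta$, then for large $L$ the blocks inside $B$ with $x_i\in A_\delta$ have total length at least $\eta|B|$. These blocks are full, and their number $N$ satisfies
$$N\ge\frac{c_1L}{T+1},\qquad c_1=\eta|B|\min_B\rho^{1/(2p+1)}.\tag{3.6}$$

*Decoupling.* By Lemmas 2.4(iii) and 2.2(a), applied in $L_1(J)$, we may estimate the right side of (3.5), with or without the event (3.6), as if $\sqrt\rho\,V$ were integrated Brownian motion. This costs a factor $e^{o(L)}$ and a negligible term.

Under that law, given the path up to $t_i$, the initial jet of $x_i$ has density at most $C_0$. For every Borel $\Psi\ge0$ it follows that
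$$\mathbb E\prod_{i\text{ full}}\Psi(x_i)\le\prod_{i\text{ full}}C_0\mathbb W_T(\Psi).\tag{3.7}$$

Take $\Psi=\Phi_\delta(1+e^\vartheta\mathbf 1_{A_\delta})$, with $\vartheta>0$. The function $\Phi_{1/2}$ is $\mathbb W_T$-integrable by (A.1) in the Supplement. Dominated convergence gives
$$\lim_{\delta\downarrow0}\mathbb W_T(\Psi)=\mathbb N_T(1)+e^\vartheta\,\mathbb N_T(|\bar F_T|\ge\eta).$$
By Lemma 2.1(ii), for each $\vartheta$ we can take $T$ large and then $\delta$ small so that
$$C_0\mathbb W_T(\Psi)\le C_1e^{-E_p(T+1)}\le1 .$$
The constant $C_1\ge1$ depends only on $p$.

Now (3.4), (3.5) and (3.7) give (3.2), on letting $J\uparrow(0,\pi)$ and $T\to\infty$.

For (3.3), bound the indicator of (3.6) by $\exp(\vartheta N-\vartheta c_1L/(T+1))$. The upper limit of $L^{-1}$ times the logarithm of the left side of (3.3) is then at most
$$-\Big(E_p-\frac{\log C_1}{T+1}\Big)I_J-\frac{\vartheta c_1}{T+1}.$$
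Choose $\vartheta$ with $\vartheta c_1=I\log C_1+1$, and let $J\uparrow(0,\pi)$. This proves (3.3) with $c=1/(T+1)$. ∎

**Proposition 3.3.** *For every $\eta>0$ there is $K$ such that, for large $L$,*
$$\mathbb E\big[e^{-m(V)};\ 0\le V\le KL^{-\gamma}\text{ on }[0,\pi]\big]\ge e^{-(E_pI+\eta)L}.$$

*Proof.* Fix $\varepsilon\in(0,\frac12)$. By Lemma 2.3(i), there is $M\ge1$ with $\mathbb P(\|\tilde V\|_\infty\le ML^{-\gamma})\ge e^{-\varepsilon L}$ for large $L$.

Choose finitely many disjoint compact intervals $J_i\subset(0,\pi)$, with union $J$, such that
$$M\mu(Z\setminus J)\le\varepsilon,\qquad \sum_i|J_i|\rho_i^{1/(2p+1)}\le I+\varepsilon,\qquad \rho_i=\max_{J_i}\rho .$$
Choose a smooth function $\chi$ with $2\varepsilon\le\chi\le M$, with $\chi=M$ outside $J$, and with $\int_J\chi\,d\mu\le3\varepsilon$. It belongs to the Cameron–Martin space of $\tilde V$; see (D.1). By Lemmas 2.4(i) and 2.2, it suffices to prove the bound for $V'=\tilde V+L^{-\gamma}\chi$.

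Decompose $\tilde V$ as in Lemma 2.4(ii). First require
$$\|V^\circ\|_\infty\le ML^{-\gamma},\qquad \sup_J|V^\circ|\le\varepsilon L^{-\gamma}.\tag{3.8}$$
By Anderson's inequality, the first event has probability at least $e^{-\varepsilon L}$. The second contains the intersection of a fixed number of symmetric slabs, each of probability at least $cL^{-\gamma}$. By the Khatri–Šidák inequality, (3.8) has probability at least $e^{-\varepsilon L-o(L)}$.

Next put
$$T_i=\big\lceil L|J_i|\rho_i^{1/(2p+1)}\big\rceil,\qquad \ell_i=|J_i|/T_i,\qquad b_i(s)=\ell_i^{-\gamma}X_i(\min J_i+\ell_is).$$
Choose $\varepsilon'\in(0,\varepsilon]$, independent of $L$, with $\varepsilon'\ell_i^\gamma\rho^{-1/2}\le\varepsilon L^{-\gamma}$ on each $J_i$. Lemmas 2.1(iii) and 2.2(a) provide $K'$ such that
$$\mathbb E\big[e^{-\int(b_i+\varepsilon')};\ 0\le b_i+\varepsilon'\le K'\big]\ge e^{-(E_p+\varepsilon)T_i-o(L)}.\tag{3.9}$$

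On the events in (3.8) and (3.9), we have $0\le V'\le KL^{-\gamma}$ for some $K$ independent of $L$. Moreover $L^{\gamma+1}\sqrt\rho\,\ell_i^{\gamma+1}\le1$ on $J_i$, so
$$m(V')\le L^{\gamma+1}\int_JV'd\mu+2ML\,\mu(Z\setminus J)\le\sum_i\int_0^{T_i}(b_i+\varepsilon')+6\varepsilon L .$$
By independence, the required expectation is at least
$$\exp\{-(E_p+\varepsilon)(I+\varepsilon)L-7\varepsilon L-o(L)\}.$$
Taking $\varepsilon$ small completes the proof. ∎

### 3.2 Proof of Theorem 3.1

Write $g=g_0+\tau u$. By (3.1), $m=m(u)=n\int_Zg\,d\mu$. Put
$$R_n(g)=\prod_{i=1}^n\frac g{g_0}(Y_i),\qquad D_n(A)=\int_{A\cap\mathcal G}R_n\,d\Gamma .$$
The posterior probability of $A$ is $D_n(A)/D_n(\mathcal G)$. Since $\Gamma(\mathcal G)\ge\mathbb P(\|U\|_\infty\le1)>0$, it suffices to prove (iii) for $D_n(\mathcal G)$.

**(1) The denominator.** Let $\mathcal G_K$ consist of the densities
$$g=(1-\bar v)g_0+v,\qquad 0\le v\le KL/n,\qquad \bar v=\int v\,d\mu .$$
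If $0\le V\le KL^{-\gamma}$, then $g_0+\tau U$ has this form with $v=\tau V$.

Under $\Gamma$, the function $u$ is distributed as $U-h/\tau$. Hence Proposition 3.3 and Lemma 2.2(b) show that, for each $\eta>0$ and a suitable $K$,
$$\int_{\mathcal G_K}e^{-m}d\Gamma\ge e^{-\Lambda-\eta L-o(L)}.\tag{3.10}$$

For $g\in\mathcal G_K$ we have, on $S$,
$$\log(1-\bar v)+\log(1+v/g_0)\le\log(g/g_0)\le\log(1+v/g_0).$$
Since $\log^2(1+y)\le y$ for $y\ge0$, the variance of $\log R_n(g)$ is $O(L)$. Since $\log(1+y)\ge y-y\min(1,y)$,
$$\mathbb E_0\log R_n(g)\ge-m-O(L^2/n)-KL\int_S\min\Big(1,\frac{KL}{ng_0}\Big)d\mu=-m-o(L),$$
by dominated convergence. Both bounds are uniform on $\mathcal G_K$.

Let $\nu$ be the probability measure proportional to $e^{-m}\mathbf 1_{\mathcal G_K}\Gamma$. By Jensen's inequality,
$$\log D_n(\mathcal G)\ge\log\int_{\mathcal G_K}e^{-m}d\Gamma+\int(\log R_n+m)\,d\nu .$$
The last term has mean at least $-o(L)$ and variance $O(L)$. As $\eta$ is arbitrary,
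$$\log D_n(\mathcal G)\ge-\Lambda-o_P(L).\tag{3.11}$$

**(2) Tests on the support.** For $m<n$, let $g_S=g\mathbf 1_S/(1-m/n)$, which is a density. Every test $\phi$ satisfies
$$\mathbb E_0[(1-\phi)R_n(g)]=(1-m/n)^n\,\mathbb E_{g_S}(1-\phi)\le e^{-m}\,\mathbb E_{g_S}(1-\phi).\tag{3.12}$$
If $m=n$, the left side is zero.

Fix $\eta\in(0,1)$ and a constant $C_2$ with $C_2L\ge\Lambda+L$. Take $\mathcal C$ and $K$ from Lemma 2.3(ii), with $C=C_2$ and $\varepsilon=\eta/10$. Put
$$\mathcal S=\mathcal G\cap(1+\tau\mathcal C)\cap\{m\le C_2L\}.$$
Then $\mathbb E_0D_n(\mathcal S^c)\le2e^{-C_2L}$. The set $\mathcal S$ is a union of at most $e^{\eta L/10}$ cells of uniform diameter at most $\zeta=KL/n$.

Let $d^2(g,g')=\int_S(\sqrt g-\sqrt{g'})^2d\mu$. On $\mathcal S$ we have $d(g,g_S)\le m/n=o(\sqrt{L/n})$.

If $g$ and $g'$ lie in one cell, then $(\sqrt g-\sqrt{g'})^2\le\min(\zeta,\zeta^2/g)$. For $\delta>0$, the set $\{g_0>\delta,\ g\le\delta/4\}$ has $\mu$-measure at most $4d^2(g,g_0)/\delta$. Therefore
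$$d^2(g,g')\le\zeta\,\mu(0<g_0\le\delta)+\frac{4\zeta}\delta\,d^2(g,g_0)+\frac{4\zeta^2}\delta .$$
Letting $n\to\infty$ and then $\delta\to0$, we obtain
$$d(g,g')=o(d(g,g_0)),\quad\text{uniformly when }d^2(g,g_0)\ge\eta L/n .\tag{3.13}$$

We use the tests of Le Cam and Birgé (Ghosal and van der Vaart, 2017, Appendix D). For a density $g_1$ at Hellinger distance $r$ from $g_0$, there is a test of $g_0$ against the Hellinger ball of radius $r/2$ around $g_1$ with both errors at most $e^{-nr^2/8}$.

In each cell that contains some $g$ with $d^2(g,g_0)\ge\eta L/n$, apply this with $g_1=g_S$. Let $\phi$ be the maximum of these tests. By (3.13), for large $n$, we have $\mathbb E_0\phi\le e^{\eta L/10-\eta L/9}\to0$ and
$$\mathbb E_{g_S}(1-\phi)\le e^{-nd^2(g,g_0)/9}\quad\text{if }g\in\mathcal S,\ d^2(g,g_0)\ge\eta L/n .\tag{3.14}$$

**(3) The numerators.** Let $\mathcal N=\{g\in\mathcal S:\ d^2(g,g_0)\le9C_2L/n\}$. By the previous step,
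$$\mathbb E_0[(1-\phi)D_n(\mathcal N^c)]\le3e^{-\Lambda-L}.$$
On $\mathcal N$ we have $d_H^2(g,g_0)=d^2(g,g_0)+m/n\to0$. Hence $\|u\|_1=o(1/\tau)=o(\sqrt L)$ uniformly. For $A\subset\mathcal N$, Lemma 2.2(b) gives, up to a negligible term,
$$\int_Ae^{-m}d\Gamma\le e^{-\|h\|_{\mathbb H}^2/(2\tau^2)+o(L)}\;\mathbb E[e^{-m(U)};\ g_0+\tau U\in A].\tag{3.15}$$

Imposing the independent condition $|\xi_0|\le1$ costs a constant factor, and then the event $\mathcal E$ of Proposition 3.2 holds. For $g=g_0+\tau U$, the functions $g/\tau$, $U$ and $V$ agree on $Z$. Thus $m(U)=m(V)$ and $\mathcal F(g/\tau)=\mathcal F(V)+o(1)$. We draw four conclusions.

- By (3.2), $\int_{\mathcal N}e^{-m}d\Gamma\le e^{-\Lambda+o(L)}$. With (3.11), (3.12) and Markov's inequality, this proves (iii).
- On $\{d^2(g,g_0)\ge\eta L/n\}$, the bound (3.14) supplies an extra factor $e^{-\eta L/9}$.
- On $\{|\mathcal F(g/\tau)|>\eta\}$, the bound (3.3) supplies an extra factor $e^{-cL}$.
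- On $\{m>(C_Z+\eta)L\}$ take $\lambda<1$, and on $\{m<(C_Z-\eta)L\}$ take $\lambda>1$. In both cases
$$e^{-m}\le\exp\{-\lambda m+(\lambda-1)C_ZL-|\lambda-1|\eta L\}.$$
Apply (3.2) with $\lambda^{2/(2p+1)}L$ in place of $L$. Since $\lambda^{2/(2p+1)}E_pI=E_pI+(\lambda-1)C_Z+O((\lambda-1)^2)$, a value of $\lambda$ close to one again supplies an extra factor $e^{-cL}$.

Each exceptional set $A$ in (i) and (ii) therefore satisfies $\mathbb E_0[(1-\phi)D_n(A)]\le e^{-\Lambda-cL}$ for some $c>0$ and all large $n$. Markov's inequality, (3.11) and $\mathbb E_0\phi\to0$ complete the proof. ∎

**Corollary 3.4.** *The posterior mean $\hat g$ satisfies $(n/L)\,d_H^2(\hat g,g_0)\to C_Z$ in probability.*

*Proof.* Both integrals in Theorem 3.1(i) are at most $2$, and $e^{-cL}=o(L/n)$. Their posterior means therefore obey the same limits. The first is linear in $g$, and the second is convex and nonnegative. ∎

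## 4 Construction of Sieve and Hierarchical Priors

We first replace the infinite series by a polynomial.

**Theorem 4.1.** *Theorem 3.1 and Corollary 3.4 remain true if the series is truncated at a degree $k$ with $k^{\gamma-\kappa}/L^p\to\infty$ before the conditioning.*

*Proof.* Let $G_k$ be the truncation of $G$. By Lemma 2.3(i) and Gaussian concentration, there is $\varepsilon_n\to0$ such that $\|G_k-G\|_\infty\le\varepsilon_nL/n$ outside an event of negligible probability. A perturbation of this size changes $m$ by $o(L)$, changes $\mathcal F(g/\tau)$ by $o(1)$, and changes the diameters of the cells by $o(L/n)$.

By Lemma 2.2(b), applied to $V$ and $\psi=1$, Propositions 3.2 and 3.3 still hold when the lower barrier $0$ is moved to $\pm\varepsilon_nL^{-\gamma}$.

If $G=(1-\bar v)g_0+v$ with $\varepsilon_nL/n\le v\le KL/n$, then $G_k\in\mathcal G_{K+1}$, because $G_k-G$ has integral zero. This gives (3.10) for the law of $G_k$. If $G_k\ge0$, then $G\ge-\varepsilon_nL/n$, which gives the upper bounds in step (3). The rest of the proof is unchanged. ∎

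Theorem 3.1(iii) shows how the data select a scale. Decreasing $\tau$ lowers the cost of the zero set and raises the cost of reaching $g_0$. When $|Z|>0$, the function $\Lambda(\tau)$ has a unique minimizer $\tau_*$, at which $C_ZL=\|h\|_{\mathbb H}^2/\tau^2$. The corresponding values are
$$L_*=\Big(\frac{n^2\|h\|_{\mathbb H}^2}{C_Z}\Big)^{\frac1{2p+2}},\qquad \tau_*=\frac{L_*^{\gamma+1}}n\asymp n^{-\frac1{2p+2}},\qquad \Lambda_*=\Lambda(\tau_*)\asymp L_* .$$

**Theorem 4.2.** *Let $\tau$ be uniform on $(0,1]$ and independent of $U$, and condition $(\tau,G)$ on $G\in\mathcal G$. Under the assumptions of Theorem 3.1, suppose that $|Z|>0$. Then, with $L=L_*$ in the definition of $\xrightarrow{\Pi}$,*
$$\frac\tau{\tau_*}\xrightarrow{\Pi}1,\qquad n^{\frac p{p+1}}d_H^2(g,g_0)\xrightarrow{\Pi}C_Z^{\frac{2p+1}{2p+2}}\,\|h\|_{\mathbb H}^{\frac1{p+1}} .$$

*Proof.* Write $D_n^\tau$ and $\Gamma_\tau$ to show the scale. The estimates of Section 3 hold along every admissible sequence of scales. They therefore hold uniformly on $[\tau_*/C,C\tau_*]$ for each fixed $C$.

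Given $\varepsilon>0$, choose $\delta>0$ with $\Lambda(\tau)\le\Lambda_*+\varepsilon L_*$ on $[\tau_*,(1+\delta)\tau_*]$. By (3.11) and Fubini's theorem, with probability tending to one, $D_n^\tau(\mathcal G)\ge e^{-\Lambda_*-2\varepsilon L_*}$ on at least half of this interval. Hence
$$\log\int_0^1D_n^\tau(\mathcal G)\,d\tau\ge-\Lambda_*-o_P(L_*).\tag{4.1}$$

*Small scales.* By (3.12),
$$\mathbb E_0D_n^\tau(\mathcal G)\le e^{-n\mu(Z)/2}+\mathbb P\Big(\tau\int_ZU\,d\mu\le-\tfrac12\mu(Z)\Big)\le e^{-n\mu(Z)/2}+e^{-c/\tau^2}.$$
For large $C$ and $n$, this is at most $e^{-2\Lambda_*}$ whenever $\tau\le\tau_*/C$.

*Large scales.* Along a sequence with $\tau/\tau_*\to\infty$, every density satisfies $\|u\|_1\le2/\tau=o(\sqrt L)$. Thus (3.15) applies with $A=\mathcal G$, and
$$\mathbb E_0D_n^\tau(\mathcal G)\le\int_{\mathcal G}e^{-m}d\Gamma_\tau\le e^{-E_pIL+o(L)},\qquad L/L_*\to\infty .$$
It follows that, for some $C$ and all large $n$, $\mathbb E_0D_n^\tau(\mathcal G)\le e^{-2\Lambda_*}$ on $[C\tau_*,1]$. Otherwise we could extract a sequence contradicting the display.

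*Intermediate scales.* Since $\mathcal C$ is convex and symmetric, the sieve for the scale $C\tau_*$ serves for all smaller scales. One test $\phi$ therefore works on all of $[\tau_*/C,C\tau_*]$. There, step (3) gives
$$\mathbb E_0[(1-\phi)D_n^\tau(\mathcal G)]\le e^{-\Lambda(\tau)+o(L_*)},$$
with an extra factor $e^{-cL_*}$ on the set where $|nd_H^2(g,g_0)/L(\tau)-C_Z|>\eta$. Moreover $\Lambda(\tau)\ge\Lambda_*+cL_*$ when $|\tau/\tau_*-1|>\eta$.

Integrating these bounds in $\tau$ and comparing with (4.1) gives $\tau/\tau_*\xrightarrow{\Pi}1$ and $nd_H^2(g,g_0)/L_*\xrightarrow{\Pi}C_Z$. Substituting $L_*$ finishes the proof. ∎

## 5 An explicit example

Take the Chebyshev weight and $p=1$. Then $\rho=1/\pi$, and
$$C_Z=\tfrac23\,2^{-1/3}\omega_1\pi^{2/3}\mu(Z)\approx2.654\,\mu(Z).$$
Let $g_0(x)=\pi\max(x,0)$, for which $\mu(Z)=\frac12$ and $\|h\|_{\mathbb H}=\pi/2$.

With $\tau=1$, both a posterior draw and the posterior mean have squared Hellinger error asymptotic to $1.327\,n^{-1/3}$, to three decimals in the constant. On any interval in $(-1,0)$, the histogram of the values of $\pi^{-2/3}n^{1/3}g$ converges weakly to the density
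$$\frac{2^{1/3}\,\mathrm{Ai}(2^{1/3}a-\omega_1)^2}{\mathrm{Ai}'(-\omega_1)^2},\qquad a>0 .$$
With the uniform hyperprior on $\tau$, the squared error of a draw is asymptotic to $1.549\,n^{-1/2}$.

## 6 Discussion

When the true density vanishes on a set of positive measure, the leading term of the Hellinger error comes from the region with no data. The posterior there is governed by the repulsion of the prior paths from zero, which determines both the constant and the local law.

Several questions remain open. Our local law averages over locations, and we have not proved a limit at one prescribed point. We have no closed form for $E_p$ when $p\ge2$. Theorem 4.1 requires a high degree, so it does not cover the much smaller degree chosen by Luo and Luo (2026). We expect it to hold whenever $k/L\to\infty$, with a different limit when $k\asymp L$. Finally, Hermite and Laguerre series must be truncated before they can be conditioned, and the constraint in the far tails then needs a separate analysis.

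## Supplement

For the Cameron–Martin, Feldman–Hájek and Kakutani theorems and the standard Gaussian inequalities, see Bogachev (1998). We use the Khatri–Šidák inequality in the form $\mathsf P(A\cap A')\ge\mathsf P(A)\mathsf P(A')$, where $\mathsf P$ is centered Gaussian, $A$ is symmetric and convex, and $A'$ is a symmetric slab.

### A. Proof of Lemma 2.1

Given $\mathbf x(0)=a$, the vector $\mathbf x(T)$ is Gaussian. Its mean is $M_Ta$ with $\det M_T=1$, and its covariance has determinant $cT^{p^2}$. Hence $\varphi_T\le C_0$ for $T\ge1$, and $\varphi_T$ integrates to one in each variable. By Schur's test, the operators $\mathcal T_T$ form a semigroup of contractions.

Write $x=P_a+x_0$, where $P_a$ is the polynomial of degree less than $p$ with jet $a$, and $x_0$ starts from the zero jet. For $T\ge1$, the function $a\mapsto\inf_{|D|\ge T-1/2}\int_D|P_a|$ is continuous, homogeneous and positive for $a\ne0$. Therefore
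$$\mathbb W_T\Big[\exp\Big(-\tfrac12\inf_{|D|\ge T-1/2}\int_D|x|\Big)\Big]\le\mathbb Ee^{\frac12\int_0^T|x_0|}\int e^{-c|a|}da<\infty .\tag{A.1}$$

(i) By (A.1), the bounded kernel $\mathsf t_1$ is integrable. Thus $\mathcal T=\mathcal T_1$ is Hilbert–Schmidt, and $\mathcal T1,\mathcal T^*1\in L_1\cap L_\infty$. The kernel is strictly positive, because any two jets with positive first coordinates are joined by a smooth positive function, which lies in the support of the conditioned process.

Jentzsch's theorem (Schaefer, 1974, Theorem V.6.6) applies to compact integral operators with strictly positive kernels. It states that the spectral radius is a positive, algebraically simple eigenvalue with positive eigenfunctions, and that all other eigenvalues have smaller modulus. With $\hat{\mathcal T}=e^{E_p}\mathcal T$, it follows that
$$\hat{\mathcal T}^j\to\mathcal P:=f\langle\tilde f,\cdot\rangle\quad\text{in operator norm.}\tag{A.2}$$
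We have $\int f=e^{E_p}\langle\mathcal T^*1,f\rangle<\infty$ and $\mathcal T^*1<1$, so $E_p>0$.

Each $\mathcal T_s$ commutes with $\mathcal T$. By simplicity and the semigroup property, $\mathcal T_sf=e^{-E_ps}f$, and likewise for $\tilde f$. This gives consistency and stationarity of the stated laws.

(ii) The first claim follows from $\mathbb N_T(1)=\langle\mathcal T^*1,\mathcal T^{T-2}\mathcal T1\rangle$ and (A.2).

Put $\Xi_i=\int_i^{i+1}F(x(y+\cdot))\,dy$. Let $\mathcal K$ be the bounded operator obtained by inserting the factor $\Xi_0$ into the kernel of $\hat{\mathcal T}^{R+1}$. Since $\mathbb EF(\mathcal A_p)=0$, we have $\mathcal P\mathcal K\mathcal P=0$. For $i\ge1$ and $i+R+1\le j\le T-R-2$,
$$e^{E_p(T-2)}\mathbb N_T(\Xi_i\Xi_j)=\big\langle\mathcal T^*1,\ \hat{\mathcal T}^{i-1}\mathcal K\hat{\mathcal T}^{j-i-R-1}\mathcal K\hat{\mathcal T}^{T-j-R-2}\mathcal T1\big\rangle .$$
By (A.2), this tends to zero as $i$ and $j-i$ tend to infinity, uniformly in $T$. The left side is bounded for all $i,j$. Hence $\mathbb N_T(\bar F_T^2)=o(e^{-E_pT})$, and Chebyshev's inequality applies.

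(iii) Insert $\mathbf 1\{x\le K\}$ into the kernels, and call the results $\mathsf t_T^K$. As $K\to\infty$, $\mathsf t_1^K\to\mathsf t_1$ in Hilbert–Schmidt norm. The spectral radius $r_K$ therefore tends to $e^{-E_p}$. Choose $K>\varepsilon$ with $r_K>e^{-E_p-\varepsilon}$.

Jentzsch's theorem applies to $\mathsf t_1^K$ on $(0,K)\times\mathbb R^{p-1}$. For $a=(\varepsilon,0,\dots,0)$, the functions $\mathsf t_1^K(a,\cdot)$ and $\mathsf t_1^K(\cdot,a)$ are positive there and square integrable. Hence $\mathsf t_T^K(a,a)\sim c\,r_K^T$ with $c>0$. The expectation in (iii) equals $\mathsf t_T^K(a,a)/\varphi_T(a,a)$, which is at least $\mathsf t_T^K(a,a)/C_0$. ∎

### B. Proof of Lemma 2.2

Let $Q$ lie in the $L_2(\mathsf P)$-closure of the polynomials of degree at most two in continuous linear functionals. For any $\delta>0$, write $Q=Q_0+Q_1$, where $Q_0$ is such a polynomial and $\|Q_1\|_{L_2}\le\delta$.

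On the ball of radius $r_L$ we have $|Q_0|=O(1+r_L^2)=o(L)$. By hypercontractivity, $\mathsf P(|Q_1|>y)\le Ce^{-cy/\delta}$, with absolute constants. Since $\delta$ is arbitrary, $Q=o(L)$ on the ball, outside a set of negligible $\mathsf P$-measure.

For (a), the Feldman–Hájek theorem shows that $Q=\log(d\mathsf Q/d\mathsf P)$ has this form under each of the two measures. This gives both inequalities.

For (b), the density is $\exp(\sigma\hat\psi-\sigma^2\|\psi\|^2/2)$, where $\hat\psi$ is a measurable linear functional. Taking $Q=\hat\psi^2$ gives $\sigma\hat\psi=o(L)$ on the ball, outside a $\mathsf P$-negligible set. That set is also $\mathsf P_\sigma$-negligible, by the Cauchy–Schwarz inequality and $\sigma^2=O(L)$. ∎

### C. Proof of Lemma 2.3

(i) We use a dyadic argument of the type found in Lifshits and Simon (2005). Let $d(t)=\min(t,\pi-t)$. Theorem 7.32.2 of Szegő (1975) gives
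$$|q_j(t)|\le C\big(d(t)+(j+1)^{-1}\big)^{-\kappa}.$$
Let $\Delta_i$ be the part of $X$ with $2^i\le j+1<2^{i+1}$. It is a cosine polynomial of degree less than $2^{i+1}$. By Bernstein's inequality, $\|\Delta_i\|_\infty\le2\max_l|\Delta_i(t_{il})|$, where $t_{il}=l\pi2^{-i-3}$ and $0\le l\le2^{i+3}$.

The standard deviation of $\Delta_i(t_{il})$ satisfies
$$\sigma_{il}\le C2^{-i\gamma}\big(d(t_{il})+2^{-i}\big)^{-\kappa}.$$
Thus $\mathbb E\|\Delta_i\|_\infty\le C\sqrt{i+1}\,2^{-i(\gamma-\kappa)}$. The same bounds hold at every point and for any part of a block. This proves continuity and the tail estimates.

Choose $0<s_-<1/\gamma<s_+$ with $s_+\kappa<1$. For $s=s_\pm$ we have
$$\sum_l\sigma_{il}^s\le C2^{i(1-s\gamma)},\qquad -\log\mathbb P(|\xi_0|\le y)\le Cy^{-s}\quad(y>0).$$
It suffices to treat $\varepsilon=2^{-i_0\gamma}$. Put $\varepsilon_i=c\,\varepsilon\,2^{-\delta|i-i_0|}$, with $\delta$ small and $c$ such that $2\sum_i\varepsilon_i\le\varepsilon$. Use $s_i=s_-$ for $i\le i_0$ and $s_i=s_+$ for $i>i_0$. The Khatri–Šidák inequality gives
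$$-\log\mathbb P(\|X\|_\infty\le\varepsilon)\le C\sum_i2^{i(1-s_i\gamma)}\varepsilon_i^{-s_i}\le C2^{i_0}\sum_i2^{(i-i_0)(1-s_i\gamma)+\delta s_i|i-i_0|}\le C2^{i_0}.$$

(ii) Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of $\mathbb H$ and $C[0,\pi]$. Put $\mathcal C=r\sqrt L\,\mathbb H_1+L^{-\gamma}\mathbb B_1$. By (i) and Borell's isoperimetric inequality, $\mathbb P(U\notin\mathcal C)\le e^{-CL}$ when $r$ is large.

We bound the entropy as Kuelbs and Li (1993) do. If $N$ points of $\sigma\mathbb H_1$ are more than $2y$ apart, the Cameron–Martin formula gives $Ne^{-\sigma^2/2}\,\mathbb P(\|U\|_\infty\le y)\le1$. Taking $\sigma^2=y^{-1/\gamma}$ shows that $\mathbb H_1$ has metric entropy $O(\delta^{-1/p})$ at scale $\delta$.

Hence $r\sqrt L\,\mathbb H_1$ is covered by $\exp(C'(r/M)^{1/p}L)$ balls of radius $ML^{-\gamma}$. Take $M$ large and $K=2M+2$. ∎

### D. Proof of Lemma 2.4

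(i) We have $V=\xi_0+U+\xi_0h$. Conditionally on $\xi_0$, the last term is a Cameron–Martin shift of $U$. Thus $V$ and $\xi_0+U$ have equivalent laws. Since $j^{2p}(1+\nu_j^2)^{-p}=1+O(1/j)$, Kakutani's theorem completes the proof.

(ii) The functions $\sqrt\rho\,q_j$ form an orthonormal basis of $L_2(0,\pi)$. By Szegő (1975, (4.24.2)), they are eigenfunctions, with eigenvalues $\nu_j^2$, of
$$\mathcal D=-\frac{d^2}{dt^2}+\frac{\alpha^2-1/4}{4\sin^2(t/2)}+\frac{\beta^2-1/4}{4\cos^2(t/2)} .$$
Let $\mathbb K$ be the Cameron–Martin space of $\sqrt\rho\,\tilde V$. By Parseval's identity, it contains $C_c^\infty(0,\pi)$, and
$$\langle u,\psi\rangle_{\mathbb K}=\int u\,(1+\mathcal D)^p\psi\,dt\qquad(u\in\mathbb K,\ \psi\in C_c^\infty(0,\pi)).\tag{D.1}$$

For $\psi$ supported in $J_i$, integration by parts gives
$$\|\psi\|_{\mathbb K}^2=\int(\psi^{(p)})^2dt+O\big(\|\psi\|_{W_2^{p-1}}^2\big),\qquad \|\psi\|_{\mathbb K}\ge\|\psi\|_{L_2}.$$
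Let $\mathring W_2^p(J_i)$ be the Sobolev space of functions with zero jets at both ends of $J_i$. On this space $\|\psi\|_{\mathbb K}$ is therefore equivalent to $\|\psi^{(p)}\|_{L_2}$, which is the Cameron–Martin norm of the bridge. The two inner products differ by a Hilbert–Schmidt form, because the embedding $W_2^p(J_i)\subset W_2^{p-1}(J_i)$ is Hilbert–Schmidt.

By (D.1), the closed subspaces $\mathring W_2^p(J_i)$ of $\mathbb K$ are mutually orthogonal. Let $X_i$ be the components of $\sqrt\rho\,\tilde V$ along them, and let $\sqrt\rho\,V^\circ$ be the remaining component. These components are independent. By the Feldman–Hájek theorem, the law of $X_i$ is equivalent to that of the bridge.

Again by (D.1), every element of the orthogonal complement solves $(1+\mathcal D)^pu=0$ inside each $J_i$. This equation has a $2p$-dimensional space of solutions, all smooth.

(iii) Apply (ii) to a single interval $J_1$ whose interior contains the given interval $J'$. On $J'$, the bridge of $J_1$ is equivalent in law to integrated Brownian motion with a standard normal initial jet. Indeed, both have nondegenerate Gaussian jets at the ends of $J'$, and the same conditional law given these jets. Adding the independent smooth function $\sqrt\rho\,V^\circ$ preserves the measure class, by the Cameron–Martin theorem. Now use (i). ∎
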